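\documentclass{article}
\usepackage{a4wide}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\B}{\mathcal{B}}
\newcommand{\ins}[1]{\mathsf{#1}}

\begin{document}
\title{Robust Decoding of HMMs:\\
When the Most Probable Ball Can Be Found Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The most probable ball problem asks for the annotation of a sequence that
is most likely to have the correct list of features (the footprint) and all
feature boundaries correct to within $d$ positions. We study it for hidden
Markov models (HMMs) in which the states of each label form a chain, which
include all HMMs with one state per label. If the footprint is given, we
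solve the problem exactly in polynomial time for arbitrary $d$, using
submodular minimization. If it is not given, the time is polynomial in the
input size and $1/p$, where $p$ is the posterior probability of the best
ball. In particular, the smallest ball of posterior probability at least
95\% can be found in polynomial time. Among submodel shapes that allow a
self-loop in every state, chains are the only tractable ones unless P${}={}$NP:
for any other fixed shape, with the HMM and $d$ on input, the problem is
NP-hard even with a given footprint. Finally, without the footprint, the
problem is NP-hard for every $d\ge1$ in a fixed HMM with one state per
label. This answers a question of N\'an\'asi, Vina\v{r} and Brejov\'a.
\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) annotates a sequence by dividing it into
labeled segments. The data often determine the order of the segments much
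better than their endpoints. The probability of an essentially correct
annotation is then spread over many slightly different state paths, and the
single path found by the Viterbi algorithm \citep{Viterbi1967} need not be
close to any of them. For this reason, \citet{Brown2010} proposed to
maximize the total probability of all labelings near the reported one. We
consider three versions of their criterion.

\begin{definition}[The most probable ball]
The \emph{footprint} of a labeling is obtained by replacing every maximal
run of equal labels by one label. The \emph{ball} with radius $d$ and centre
$\lambda$ consists of the labelings that have the same footprint as
$\lambda$ and whose $i$-th boundary is within distance $d$ of the $i$-th
boundary of $\lambda$, for all $i$. Given an HMM, a sequence and $d$, we seek
a ball of radius $d$ with the largest total probability.
\end{definition}

\begin{definition}[The most probable ball with a given footprint]
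The input also contains a footprint, and we maximize only over centres with
this footprint.
\end{definition}

\begin{definition}[The smallest credible ball]
Fix a rational level $\alpha\in(0,1)$. Given an HMM and a sequence, we seek a
ball of the smallest radius among those with posterior probability at least
$\alpha$, or the answer that there is none.
\end{definition}

\citet{Brown2010} compute the probability of a given ball by dynamic
programming. They note that when states share labels, finding the best ball
is NP-hard already for $d=0$, where it becomes the most probable labeling
problem \citep{Lyngsoe2002,Brejova2007}. Applications have therefore relied
on heuristics \citep{Truszkowski2011} or on additive criteria that are easier
to optimize \citep{Nanasi2010}. \citet{Nanasi2012} proved that finding the
most probable footprint is NP-hard in a fixed HMM with one state per label.
This gives hardness of the ball problem in such HMMs when $d$ is at least the
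length of the sequence. They left open the case of small $d$, and they asked
for classes of HMMs in which criteria of this kind can be optimized in
polynomial time.

We call an HMM a \emph{chain HMM} if the states of each label are visited in
a fixed order, each one or more times. Every HMM with one state per label is
a chain HMM. Section~\ref{sec:given} shows that in chain HMMs, the most
probable ball with a given footprint can be found exactly in polynomial time,
with $d$ on input. Section~\ref{sec:credible} shows the same for the smallest
credible ball, where no footprint is given. More generally, it finds the most
probable ball of a chain HMM in polynomial time whenever this ball has at
least inverse polynomial posterior probability.

The remaining sections show that these assumptions are needed. In
Section~\ref{sec:shapes} we replace chains by any other fixed shape, as
defined below, and both problems become NP-hard. In Section~\ref{sec:small}
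we prove that the unrestricted problem is NP-hard for every $d\ge1$ in one
fixed HMM with one state per label. We also give an approximation scheme for
chain HMMs and constant $d$.

\paragraph{Hidden Markov models and notation.}
An HMM has initial probabilities $I(v)$, transition probabilities $a(u,v)$,
emission probabilities $e(v,x)$, and a label for each state. All
probabilities are rational and written in binary. For a sequence
$X=x_1\dots x_n$ and a path $\pi=v_1\dots v_n$, let
$$\Pr(\pi,X)=I(v_1)e(v_1,x_1)\prod_{t=2}^n a(v_{t-1},v_t)e(v_t,x_t).$$
The probability of a set of labelings is the sum of $\Pr(\pi,X)$ over paths
whose labeling lies in the set. Dividing it by $\Pr(X)$, which we assume to
be positive, gives the \emph{posterior} probability.

A labeling with footprint $F=F_1\dots F_k$ is determined by the last
positions of its first $k-1$ segments. These form a vector in
$$\B_k=\{b\in\mathbb{Z}^{k-1}: 0<b_1<\dots<b_{k-1}<n\},$$
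and we put $b_0=0$ and $b_k=n$. Let $W_F(b)$ be the probability of this
labeling. The ball with centre $c\in\B_k$ has probability
$$Z_F(c)=\sum_{b\in\B_k,\ \|b-c\|_\infty\le d}W_F(b).$$
Any labeling may serve as a centre. The set $\B_k$ is a distributive lattice
under coordinatewise maximum $\vee$ and minimum $\wedge$.

A \emph{shape} is a non-empty directed graph with a self-loop at every
vertex, in which some vertices are marked as entries and some as exits, and
every vertex lies on a walk from an entry to an exit. A label \emph{has
shape} $A$ if its states can be identified with the vertices of $A$ so that
transitions of non-zero probability follow arcs of $A$ within the label,
arrive from other labels only at entries, and leave for other labels only
from exits. Arcs of $A$, including self-loops, may have probability zero. A
\emph{chain} is a shape with vertices $q_1,\dots,q_r$, in which $q_1$ is the
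only entry, $q_r$ is the only exit, and the only arcs other than self-loops
are $q_j\to q_{j+1}$. In a chain HMM, every label has the shape of a chain.
The chains may differ in length, and any label may be followed by any other.

\section{Motivation}

Chains are a standard building block of HMMs. They describe homogeneous
regions, signals of fixed length, features with a minimum length or a
negative binomial length distribution, and features made of several
consecutive phases.

The footprint is often available before the boundaries are. In forced
alignment it is part of the data. In the two-step strategy of
\citet{Truszkowski2011} and \citet{Nanasi2012}, it is selected first, and the
boundaries are placed afterwards. For chain HMMs, our algorithm performs the
second step optimally under the ball criterion. The smallest credible ball
also removes the need to choose $d$: it gives an annotation with the smallest
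error bar that holds for all boundaries simultaneously at the chosen level.

The difficulty comes from short segments. Suppose that each label has one
state and that the boundaries of the centre must be more than $2d$ apart.
Then the probability of a ball factorizes, and ordinary dynamic programming
applies. We claim no novelty for this case; to our recollection,
\citet{Brown2010} treat it for two-state HMMs. When the windows around the
boundaries overlap, a partial solution is described by a vector of $2d+1$
probabilities, and two such vectors need not be comparable. Our algorithm
therefore optimizes all boundaries at once, using total positivity
\citep{Karlin1959,Karlin1980}. These tools are classical, but to our
knowledge they have not been applied to this problem.

\section{The Most Probable Ball with a Given Footprint}
\label{sec:given}

\begin{theorem}\label{thm:given}
Given a chain HMM, a sequence $X$, a footprint $F$ and a radius $d$, a most
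probable ball with footprint $F$ and radius $d$ can be found in polynomial
time.
\end{theorem}

We will show that the logarithm of the probability of a ball, after a small
perturbation, is a supermodular function of its centre. We use two published
results.

\begin{itemize}
\item \emph{The four functions theorem} \citep{Ahlswede1978}. Let
$f_1,\dots,f_4$ be non-negative functions on a finite distributive lattice
such that $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$. Then
$\sum_x f_1(x)\sum_x f_2(x)\le\sum_x f_3(x)\sum_x f_4(x)$.
\item \emph{Submodular minimization on a ring family}
\citep{Grotschel1981,Schrijver2000}. Let $h$ be an integer-valued function on
the down-sets of a given partial order with $N$ elements, such that
$h(S)+h(T)\ge h(S\cup T)+h(S\cap T)$. Given an oracle for $h$, a minimizer
can be found in time polynomial in $N$ and the bit length of the values.
\end{itemize}

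Fix $F=F_1\dots F_k$ and write $W$ and $Z$ for $W_F$ and $Z_F$. We may assume
that $2\le k\le n$ and that $F$ has non-zero probability, since the other
cases are trivial.

\begin{lemma}\label{lem:switch}
In a chain HMM, $W(b)W(b')\le W(b\vee b')W(b\wedge b')$ for all
$b,b'\in\B_k$.
\end{lemma}

\begin{proof}
Each label has a single entry and a single exit, and so
$$W(b)=\prod_{i=1}^k K_i(b_{i-1},b_i).$$
Here $K_i(s,t)$ is the total weight of paths within label $F_i$ that emit
$x_{s+1}\dots x_t$, start in the entry if $i>1$, and end in the exit if
$i<k$. The weight includes the transition from $F_{i-1}$, or the initial
probability if $i=1$.

We prove the inequality for each factor separately. If the pairs
$(b_{i-1},b_i)$ and $(b'_{i-1},b'_i)$ are comparable coordinatewise, both
sides have the same factors. Otherwise $1<i<k$, one segment is nested in the
other, and we need
\begin{equation}\label{eq:tp}
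K_i(s,t')K_i(s',t)\le K_i(s,t)K_i(s',t')\qquad\text{for }s<s'<t<t'.
\end{equation}
We use the path switching argument of \citet{Karlin1959}. Let $P$ and $Q$ be
paths counted in $K_i(s,t')$ and $K_i(s',t)$. At positions $s'+1,\dots,t$,
consider the index in the chain of the state of $P$, minus that of $Q$. This
difference is non-negative at $s'+1$, where $Q$ is in the entry, and
non-positive at $t$, where $Q$ is in the exit. It changes by at most one in
each step, so the paths share a state at some position.

Exchange their continuations after the first such position. The new paths are
counted in $K_i(s,t)$ and $K_i(s',t')$, and the product of their weights is
unchanged. They first meet at the same position as before, so the map is
injective. This proves \eqref{eq:tp}.
\end{proof}

Some balls have probability zero, so we soften their edges before taking
logarithms. For $0<\eta<1$, let
$$g(z)=\eta^{\max(0,|z|-d)},\qquad
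Z^\eta(c)=\sum_{b\in\B_k}W(b)\prod_{i=1}^{k-1}g(b_i-c_i).$$
Then $Z^\eta(c)>0$ and $Z(c)\le Z^\eta(c)\le Z(c)+\eta$.

\begin{lemma}\label{lem:super}
For all $c,c'\in\B_k$, we have
$Z^\eta(c)Z^\eta(c')\le Z^\eta(c\vee c')Z^\eta(c\wedge c')$.
\end{lemma}

\begin{proof}
For integers $x,x',y,y'$, we have
$$g(x-y)\,g(x'-y')\le
g\big((x\vee x')-(y\vee y')\big)\,g\big((x\wedge x')-(y\wedge y')\big).$$
Indeed, the two arguments on the right lie between those on the left and have
the same sum, and $\ln g$ is concave. Let
$G(b,c)=W(b)\prod_i g(b_i-c_i)$. Together with Lemma~\ref{lem:switch}, we get
$$G(b,c)\,G(b',c')\le G(b\vee b',c\vee c')\,G(b\wedge b',c\wedge c').$$
Apply the four functions theorem to $G(\cdot,c)$, $G(\cdot,c')$,
$G(\cdot,c\vee c')$ and $G(\cdot,c\wedge c')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:given}]
Let $\Delta=D^{2n}$, where $D$ is a common denominator of the parameters of
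the HMM. Every value of $Z$ is a multiple of $1/\Delta$. Put
$\eta=1/(2\Delta)$ and $\varphi=-\ln Z^\eta$. If $c^*$ maximizes $Z$ and $c$
does not, then
$$Z^\eta(c)\le Z(c^*)-\eta\le(1-\eta)Z(c^*)\le(1-\eta)Z^\eta(c^*),$$
and therefore
\begin{equation}\label{eq:gap}
\varphi(c)\ge\varphi(c^*)+\eta.
\end{equation}
We can compute $Z^\eta(c)$ exactly by the Forward algorithm over triples
(position, state, segment number), multiplying by $g(t-c_i)$ when segment $i$
ends at position $t$. All numbers have polynomially many bits.

Represent $c\in\B_k$ by the set
$$S(c)=\{(i,j):1\le i<k,\ 1\le j\le c_i-i\}.$$
The condition $c\in\B_k$ says that $c_i-i$ is non-decreasing and lies in
$[0,n-k]$. Hence the sets $S(c)$ are exactly the down-sets of the grid with
$N=(k-1)(n-k)$ elements, ordered by $(i',j')\preceq(i,j)$ if $i'\ge i$ and
$j'\le j$. The operations $\vee$ and $\wedge$ become union and intersection.
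By Lemma~\ref{lem:super}, $\varphi$ is submodular on these down-sets.

It remains to round $\varphi$ without losing submodularity. Let
$M=(2N^2+3)/\eta$. Compute, by a fixed polynomial-time procedure, an integer
$\psi(S)$ with $|\psi(S)-M\varphi(S)|\le1$, and put
$$h(S)=\psi(S)-2|S|^2.$$
If one of $S,T$ contains the other, the submodular inequality is an identity.
Otherwise
$$|S\cup T|^2+|S\cap T|^2-|S|^2-|T|^2=2\,|S\setminus T|\,|T\setminus S|\ge2,$$
so the quadratic term provides a slack of at least $4$. This covers the four
rounding errors. Thus $h$ is submodular, and we can minimize it in polynomial
time. By \eqref{eq:gap}, every $c$ that does not maximize $Z$ satisfies
$$h(S(c))-h(S(c^*))\ge M\eta-2-2N^2>0.$$
Hence every minimizer of $h$ is the centre of a most probable ball.
\end{proof}

The same proof allows a different radius for each boundary. It also applies
when each label is a single state with an explicit length distribution,
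provided that this distribution is log-concave with no gaps in its support.
In that case the emission factors on the two sides of \eqref{eq:tp} agree,
and the lengths $t-s$ and $t'-s'$ lie between $t-s'$ and $t'-s$ and have the
same sum.

\section{The Smallest Credible Ball}
\label{sec:credible}

We now drop the assumption that the footprint is known.

\begin{theorem}\label{thm:free}
In chain HMMs:
\begin{enumerate}
\item[(a)] a most probable ball of a given radius can be found in time
polynomial in the input size and $1/p$, where $p$ is its posterior
probability, which need not be known in advance;
\item[(b)] for every fixed level $\alpha$, the smallest credible ball problem
can be solved in polynomial time;
\item[(c)] if there are only two labels, a most probable ball of a given
radius can be found in polynomial time.
\end{enumerate}
\end{theorem}

Balls overlap, so exponentially many of them can have high probability at the
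same time, and we cannot list them. Different footprints are disjoint events,
and the probable ones can be listed by prefix search, as in
\citet{Graves2006} and \citet{Higuera2013}.

\begin{proof}
For a word $U$ over the labels, let $\mu(U)$ be the posterior probability
that the footprint starts with $U$. The Forward algorithm computes $\mu(U)$
if we record how much of $U$ has been matched. Let $0<\theta\le1$. At most
$1/\theta$ words of each length satisfy $\mu(U)\ge\theta$. These words have
length at most $n$ and are closed under taking prefixes. We can therefore
list them, by appending one label at a time, in time polynomial in the input
size and $1/\theta$.

The list contains the footprint of every ball with posterior probability at
least $\theta$. Apply Theorem~\ref{thm:given} to each non-empty word on the
list. If the best ball obtained reaches $\theta$, it is a most probable ball.
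Otherwise no ball reaches $\theta$.

For (a), try $\theta=1,\frac12,\frac14,\dots$ until the search succeeds,
which happens at some $\theta>p/2$. For (b), take $\theta=\alpha$ and try
$d=0,1,\dots,n$. For (c), apply Theorem~\ref{thm:given} to each of the $2n$
possible footprints.
\end{proof}

\section{Submodels Other Than Chains}
\label{sec:shapes}

Lemma~\ref{lem:switch} holds because one path in a chain cannot overtake
another without meeting it. We now show that every other shape permits such
overtaking, and that this suffices for hardness.

\begin{theorem}\label{thm:shapes}
Fix a shape $A$ that is not a chain and a rational $\alpha\in(0,1)$. The
following problem is NP-complete. The input is an HMM whose labels all have
shape $A$, a sequence $X$, a footprint $F$ and a radius $d$. The question is
whether some ball with footprint $F$ and radius $d$ has posterior probability
at least $\alpha$. The problem remains NP-hard when $F$ has posterior
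probability one.
\end{theorem}

The alphabet and the number of labels are part of the input here. Together
with Theorems~\ref{thm:given} and~\ref{thm:free}, we obtain a complete
classification of shapes.

\begin{corollary}
Assume that $\mathrm{P}\ne\mathrm{NP}$ and fix a shape $A$. In HMMs whose
labels all have shape $A$, the most probable ball with a given footprint can
be found in polynomial time if and only if $A$ is a chain. The same holds for
the smallest credible ball at any fixed level $\alpha\in(0,1)$.
\end{corollary}

We reduce from the independent set problem \citep{Karp1972}. Nearly all
posterior probability will be divided equally among $N$ labelings, called
\emph{tracks}, one for each vertex of the graph. A set of tracks will fit in
one ball exactly when the corresponding vertices are independent.

Let $X=1\,2\dots n$ and $F=1\,2\dots k$, where each label is a copy of $A$.
We describe the HMM by non-negative rational weights on arcs, entries and
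\emph{cells}, where a cell is a pair (position, state). A path starts in an
entry of label $1$, and it may pass from any exit of label $i$ to any entry
of label $i+1$. Its weight is the product of the weights of its arcs, its
cells, and the entries through which it enters the labels. Unless stated
otherwise, arcs and entries have weight $1$ and cells have weight $0$.
Self-loops always have weight $1$.

Such weights can be turned into probabilities. Divide the weights of the
transitions leaving $u$ by their sum $\rho(u)>0$, and multiply the cells
$(t,u)$ with $t<n$ by $\rho(u)$. This preserves the weight of every path.
Then divide all cells by one large number and use them as emission
probabilities, giving the remainder to an unused symbol. Finally, normalize
the initial weights. The probabilities of paths are now proportional to their
weights.

For a label, let $K(s,t)$ be the total weight of its walks from an entry to
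an exit that occupy positions $s+1,\dots,t$. We call these
\emph{$(s,t)$-walks}. Let $m$ be the number of vertices of $A$; since $A$ is
not a chain, $m\ge2$. Let $Q=q_1\dots q_r$ be a shortest walk from an entry to
an exit, so that $r\le m$.

\begin{lemma}\label{lem:swap}
Let $s'=s+4m$, $t=s'+r$ and $t'=t+2m$. There is a constant $C$, depending only
on $A$, such that for every rational $0<\varepsilon\le1$ we can choose the
weights of a label so that
$$K(s,t')K(s',t)>0\quad\text{and}\quad
K(s,t)K(s',t')\le C\varepsilon\,K(s,t')K(s',t).$$
Only cells at positions $s+1,\dots,t'$ are non-zero, and the arcs of $Q$ and
the entry $q_1$ keep weight~$1$.
\end{lemma}

We postpone the proof of the lemma until the end of this section.

\begin{proof}[Proof of Theorem~\ref{thm:shapes}]
The problem is in NP, because the probability of a given ball can be computed
in polynomial time.

\emph{The graph.} Write $\alpha=\mu/\nu$ with integers $0<\mu<\nu$. Suppose
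that we want to know whether a graph with $N_0$ vertices has an independent
set of size $k_0$, where $1\le k_0\le N_0$. Add $\mu N_0+1-k_0$ isolated
vertices, and then $(\nu-\mu-1)N_0+k_0$ vertices adjacent to all others. The
resulting graph $G$ has $N=\nu N_0+1$ vertices. It has an independent set of
size greater than $\alpha N=\mu N_0+\alpha$ exactly when the original answer
is yes. Note that $\alpha N$ is at distance at least $1/\nu$ from every
integer.

\emph{Moves and filters.} A \emph{configuration} is a list of positions
$p_1<\dots<p_N$, and $p_j$ is its $j$-th \emph{slot}. It is \emph{standard}
if all gaps equal $4m$. We set $d=2m(N-1)$, so that a standard configuration
has span $p_N-p_1=2d$.

Suppose that $p'_j\ge p_j+r$ for all $j$ and $p'_j<p_{j+1}$ for all $j<N$. A
\emph{move} from $p$ to $p'$ is a label defined as follows. For each $j$,
give weight $1$ to the cells of the $(p_j,p'_j)$-walk that follows $Q$ and
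then waits in $q_r$. These walks are separated by positions with no non-zero
cell, so the matrix $(K(p_j,p'_{j'}))_{j,j'}$ is the identity.

A \emph{filter} is a move with $p'_j=p_j+r$ for all $j$. No walk from an
entry to an exit is shorter than $Q$, so a filter has $K(s,t)=0$ for all
pairs other than $(p_j,p'_j)$. By changing one cell of each walk, we can give
the values $K(p_j,p'_j)$ any positive weights.

All even-numbered labels will be filters, and $k$ will be odd. Every boundary
is then the start or the end of a filter. In a labeling of non-zero weight,
it must lie in the corresponding configuration. Filters preserve gaps, and
all our gaps will be at least $2m>r$, so we omit the filters from the
following description.

\emph{Swaps and tests.} Let $\sigma=r+2m$, and note that $\sigma+1<4m$. We
use two operations. Each starts and ends in a standard configuration.
\begin{itemize}
\item A \emph{swap} of slots $j$ and $j+1$ starts with the label from
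Lemma~\ref{lem:swap} for $s=p_j$ and $s'=p_{j+1}$. The new slots $j$ and $j+1$
are $t$ and $t'$. In the same label, all other slots advance by $\sigma$, as
in a move. The matrix of this label is the identity except for one $2\times2$
block. Next comes a move that advances slot $j$ by $r$ and all other slots by
$\sigma$. The span never exceeds $2d$.
\item A \emph{test} consists of two moves. The first advances slot $N$ by
$\sigma+1$ and the others by $\sigma$. The second advances slot $N$ by
$\sigma$ and the others by $\sigma+1$. The span is $2d+1$ at both ends of the
filter between these moves.
\end{itemize}
Assign the vertices of $G$ to the slots, and let each swap exchange the two
vertices involved. For each edge $\{u,v\}$, use at most $2N$ swaps to bring
$u$ to slot $1$ and $v$ to slot $N$, and then perform a test. The track of a
vertex is the labeling whose boundaries follow the slots of this vertex.

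The first configuration is standard with $p_1=r$, and $n$ is one more than
the last position in the last configuration. In label $1$, all cells at
positions below $n$ have weight $1$. In label $k$, all cells have weight $1$.
Only label $k$ can emit the last symbol, so $F$ has posterior probability one.

\emph{The weights.} Let $\beta=1/(2\nu N)$, let $S$ be the number of swaps,
and put $\delta=\beta/(2S+2)$. Then $(1+\delta)^S\le1+\beta$. In
Lemma~\ref{lem:swap}, take $\varepsilon=\min(1,\delta^2/C)$.

The filters let us rescale the rows and columns of the matrices of the other
labels independently. Rescale the row vector of label $1$ and the column
vector of label $k$ so that all their entries are $1$. In each swap block,
scale the columns so that both off-diagonal entries are $1$. The product of
the diagonal entries is then at most $\delta^2$. Multiplying the first row
and dividing the second column by a suitable common number makes each of them
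at most $\delta$.

Now every track has weight $1$. Each swap matrix has row sums at most
$1+\delta$, so all labelings together have weight at most $N(1+\beta)$. A
ball containing exactly $w$ tracks thus has posterior probability within
$\beta$ of $w/N$. Since $|w/N-\alpha|\ge2\beta$, it reaches $\alpha$ if and
only if $w>\alpha N$.

\emph{The balls.} The tracks of adjacent vertices are $2d+1$ apart in the
test for their edge, so no ball contains both. Conversely, take an
independent set. At each boundary, place the centre at $p_1+d$. At the two
boundaries of span $2d+1$ in a test, use $p_1+d+1$ instead if the vertex in
slot $N$ belongs to the set. These positions increase strictly, because $p_1$
increases in every label, and by at least two in the second move of a test.
At a boundary of span at most $2d$, the window covers all slots. At a
boundary of span $2d+1$, it misses only one end slot, whose vertex is outside
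the set. Hence the ball contains all tracks of the set.

Thus some ball reaches $\alpha$ exactly when $G$ has an independent set of
size greater than $\alpha N$. The construction takes polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Place $Q$ at positions $s'+1,\dots,t$. We will choose an $(s,t')$-walk $P$
and give non-zero weight only to the cells of $P$ and $Q$. This weight is $1$
unless stated otherwise. We will ensure that the weights of $P$ and $Q$ have
product $\varepsilon$, while every $(s,t)$-walk and every $(s',t')$-walk has
weight at most $\varepsilon$. There are at most $m^{7m}$ walks of each kind,
so the lemma follows with $C=m^{14m}$.

\emph{Case 1: some vertex $v$ is not on $Q$.} Let $P$ follow a simple path
from an entry to $v$, wait in $v$, and finish along a simple path from $v$ to
an exit. Then $P$ is in $v$ at all positions from $s'$ to $t+1$. Give weight
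$\varepsilon$ to all arcs from other vertices to $v$, and also to the entry
$v$ if $v$ is an entry. The weights of $P$ and $Q$ are $\varepsilon$ and $1$.
An $(s,t)$-walk of non-zero weight is in $v$ at position $s'$, and an
$(s',t')$-walk of non-zero weight is in $v$ at position $t+1$. Each of them
pays $\varepsilon$ for arriving in $v$.

\emph{Case 2: $Q$ contains all vertices.} By minimality of $Q$, the only
entry is $q_1$, the only exit is $q_r$, and no arc increases the index by
more than one. Since $A$ is not a chain, it has a backward arc $q_i\to q_j$
with $j<i$. Let $\tau=s'+i-1$. The walk $P$ goes through $q_1,\dots,q_i$,
waits in $q_i$ until position $\tau$, takes the backward arc, waits in $q_j$,
and finishes along $q_j,\dots,q_r$. It is in $q_i$ at positions
$s',\dots,\tau$ and in $q_j$ at positions $\tau+1,\dots,t+1$.

Give the chosen backward arc weight $1/\varepsilon$ and all other backward
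arcs weight $0$. Give weight $\varepsilon$ to the cells $x=(\tau,q_{i-1})$
and $y=(\tau+1,q_i)$, which lie on $Q$ but not on $P$. The weights of $P$ and
$Q$ are $1/\varepsilon$ and $\varepsilon^2$.

Consider an $(s,t)$-walk of non-zero weight. It follows $P$ up to position
$s'$. To reach $q_r$ in time, it must have index at least $h$ at position
$s'+h$, so it follows $Q$ from $y$ onwards. It can therefore use the backward
arc only to enter the cell $(s'+j,q_j)$. If it does so, it cannot return to
$q_i$ by position $\tau$, and it passes through $x$. In either case its
weight is $\varepsilon$.

An $(s',t')$-walk of non-zero weight has index at most $h$ at position
$s'+h$, so it follows $Q$ up to $x$. From position $t+1$ it follows $P$. It
can therefore use the backward arc only to leave $y$. Again its weight is
$\varepsilon$.
\end{proof}

\section{The Most Probable Ball of a Small Radius}
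\label{sec:small}

In an HMM with one state per label, the Viterbi algorithm finds the most
probable ball of radius $0$. We show that radius $1$ is already hard. By
Theorem~\ref{thm:given}, the difficulty lies entirely in choosing the
footprint.

\begin{theorem}\label{thm:small}
There is a fixed HMM with one state per label such that, for every $d\ge1$,
it is NP-complete to decide for a given sequence $X$ and rational number $p$
whether some ball of radius $d$ has probability at least $p$.
\end{theorem}

\begin{proof}
Membership in NP is as before. We reduce from the partition problem
\citep{Karp1972}: given positive integers $w_1,\dots,w_N$, are there
$z_i\in\{w_i,-w_i\}$ with $\sum_i z_i=0$? The sequence $X$ will encode a
program. Every path executes this program and takes exactly two self-loops.
Summing over the positions of these two self-loops will produce a quadratic
function of the $z_i$.

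\emph{The HMM.} The set of instructions is
$\Gamma=\{\ins{new},\ins{up},\ins{down},\ins{loop},\ins{loop}_0,\ins{loop}_1\}$.
The states are the triples $(\rho,\tau,y)\in\mathbb{Z}_4\times\Gamma\times\{0,1\}$
and an error state. The alphabet $\Sigma$ consists of the tuples
$(\rho',\tau^0,\tau^1,\tau^2)\in\mathbb{Z}_4\times(\Gamma\cup\{\bot\})^3$ and
an error symbol. The HMM starts in $(1,\ins{loop},0)$. State $(\rho,\tau,y)$
has the following transitions, each with probability $1/8$:
\begin{itemize}
\item to $(\rho+1,\tau',y)$ for every $\tau'\in\Gamma$;
\item to $(\rho+1,\ins{new},1-y)$;
\item to itself, if $\tau\in\{\ins{loop},\ins{loop}_y\}$.
\end{itemize}
For this state and a symbol $(\rho',\tau^0,\tau^1,\tau^2)$, define the
\emph{lag} as $l=(\rho'-\rho)\bmod4$. The symbol can be emitted only if
$l\le2$ and $\tau^l=\tau$. Its probability is then $\omega/(2|\Sigma|)$,
where $\omega=2$ if $l=1$ and $\tau=\ins{up}$, $\omega=1/2$ if $l=1$ and
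$\tau=\ins{down}$, and $\omega=1$ otherwise. As in \citet{Nanasi2012}, all
remaining probability goes to the error state and the error symbol. The error
state is absorbing and emits only the error symbol.

\emph{The paths.} A \emph{program} is a word $\tau_1\dots\tau_m$ over $\Gamma$
with $m\ge2$ and $\tau_1=\tau_m=\ins{loop}$. Put $\tau_j=\bot$ for all other
$j$. We encode the program by the sequence of length $n=m+2$ with
$$x_t=(t\bmod4,\ \tau_t,\ \tau_{t-1},\ \tau_{t-2}).$$
Along a path that generates $X$, the lag starts at $0$, grows by one with
each self-loop, and never reaches $3$. At position $t$ and lag $l$, the state
carries the instruction $\tau_{t-l}$. No state carries $\bot$, so the final
lag is $2$. The footprints of non-zero probability are therefore the
sequences $(j\bmod4,\tau_j,y_j)_{j=1}^m$ in which $y_1=0$, and $y_j=y_{j-1}$
unless $\tau_j=\ins{new}$.

Every path with such a footprint has $b_j\in\{j,j+1,j+2\}$. For every
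$d\ge1$, all these paths lie in the ball with centre $c_j=j+1$. Thus the most
probable ball and the most probable footprint have the same probability.

Call $j$ \emph{active} in a footprint if
$\tau_j\in\{\ins{loop},\ins{loop}_{y_j}\}$. Let the \emph{height} $H(j)$ be
the number of $\ins{up}$ instructions minus the number of $\ins{down}$
instructions in $\tau_1\dots\tau_j$. A path is determined by the active
indices $j\le j'$ of its self-loops, and it has lag $1$ between them. The
probability of the footprint is therefore
\begin{equation}\label{eq:pairs}
\kappa\sum_{j\le j'\text{ active}}2^{H(j')-H(j)},
\qquad\text{where }\kappa=8^{1-n}(2|\Sigma|)^{-n}.
\end{equation}

\emph{The quadratic function.} Consider lists of non-negative integers, each
marked as \emph{low} or \emph{high}. The \emph{value} of a list is the sum of
the products $uv$ over all pairs in which a low item $u$ precedes a high item
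$v$.

Let $w=\sum_i w_i$ and $L=4wN$. For each $i$ and $y\in\{0,1\}$, put
$$z=(-1)^y w_i,\quad U=L+z,\quad V=L-z,\quad C=LwN-Lz(N+1-2i).$$
Then $0\le C\le L^2/2<UV$. Write $C=qV+r$ with $0\le r<V$ and $0\le q<U$, and
define the list
$$\Lambda_{i,y}=(\text{low }q,\ \text{high }V-r,\ \text{low }1,\
\text{high }r,\ \text{low }U-q-1).$$
Its low items sum to $U$, its high items sum to $V$, and its value is $C$.

Choose one bit for each $i$, and let $z_i$ and $C_i$ be the resulting
numbers. The concatenation of the chosen lists has value
\begin{equation}\label{eq:value}
\sum_i C_i+\sum_{i<i'}(L+z_i)(L-z_{i'})
=LwN^2+\binom N2L^2-\sum_{i<i'}z_iz_{i'}
=T-\frac12\Big(\sum_i z_i\Big)^2,
\end{equation}
where $T=LwN^2+\binom N2L^2+\frac12\sum_i w_i^2$. The linear terms cancel
because $\sum_{i<i'}(z_i-z_{i'})=\sum_i z_i(N+1-2i)$.

\emph{The program.} Let $R$ be a positive integer, chosen below. Start with
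$\ins{loop}$. For $i=1,\dots,N$, write $\ins{new}$, followed by the items of
$\Lambda_{i,0}$ and then those of $\Lambda_{i,1}$. An item of $\Lambda_{i,y}$
is written as one instruction $\ins{loop}_y$ for each term $2^e$ of its
binary expansion. We insert $\ins{up}$ or $\ins{down}$ instructions so that
this instruction has height $R+e$ for a high item and $-(R+e)$ for a low
item. At the end, return to height $0$ and write $\ins{loop}$.

All exponents $e$ are at most $E=\lceil\log_2 2L\rceil$. The total number $J$
of instructions $\ins{loop}$, $\ins{loop}_0$ and $\ins{loop}_1$ does not
depend on $R$. Take the smallest $R$ with $2^R>2J^22^E$. The program then has
polynomial length.

A footprint chooses one bit at each $\ins{new}$, and this activates one of
the two lists that follow. In the sum in \eqref{eq:pairs}, the pairs in which
a low item precedes a high item contribute exactly $2^{2R}$ times
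\eqref{eq:value}. Every other pair contributes at most $2^{R+E}$, so together
they contribute less than $2^{2R}/2$. The value \eqref{eq:value} equals $T$
if $\sum_i z_i=0$, and it is at most $T-\frac12$ otherwise. Hence some ball
has probability at least $p=\kappa2^{2R}T$ if and only if the partition
instance has a solution.
\end{proof}

This reduction distinguishes probabilities that are exponentially close. For
constant $d$ this cannot be avoided, as we show by the standard trimming
technique, used for Bayesian networks by \citet{Campos2011}.

\begin{theorem}
Fix $d$. Given a chain HMM, a sequence and a rational $\varepsilon\in(0,1)$,
a ball of radius $d$ whose probability is at least $1-\varepsilon$ times the
optimum can be found in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Footprints of length one are evaluated directly. A \emph{partial centre}
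consists of a footprint $F_1\dots F_i$ and positions $0<c_1<\dots<c_i<n$. Its
\emph{type} is $(F_i,c_i)$. Its \emph{vector} has an entry for each $t$ with
$|t-c_i|\le d$. This entry is the sum of $\prod_{h\le i}K_h(b_{h-1},b_h)$ over
$0<b_1<\dots<b_i=t<n$ with all $|b_h-c_h|\le d$, where $K_h$ is as in
Lemma~\ref{lem:switch} for a segment that is not the last. Each entry is zero
or lies in $[1/\Delta,1]$. Appending a label and a position applies to the
vector a non-negative matrix that depends only on the old and new types.
Likewise, completing the centre by a last label applies a non-negative linear
functional.

Process the types in order of increasing position. For each type, generate
the partial centre with $i=1$ and all extensions of the partial centres kept
so far. Call two of them equivalent if their vectors have zeros in the same
places and the same values of $\lfloor\log_{1+\varepsilon/n}(\cdot)\rfloor$
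elsewhere. Keep one from each class. There are
$O(n\log(2\Delta)/\varepsilon)^{2d+1}$ classes.

By induction on $i$, for the prefix of length $i$ of an optimal centre we
keep a partial centre of the same type whose vector is coordinatewise at
least $(1+\varepsilon/n)^{-i}$ times as large. The best completion of a kept
partial centre thus achieves at least
$(1+\varepsilon/n)^{-n}\ge1-\varepsilon$ times the optimum.
\end{proof}

\section{Conclusion}

In chain HMMs, tolerance to boundary shifts does not make the placement of
boundaries intractable. The remaining obstacle is the choice of the
footprint. This choice is NP-hard already for radius one, but it can be made
in polynomial time whenever the best ball has at least inverse polynomial
posterior probability. For every other shape, even the placement of
boundaries is NP-hard.

Several questions remain. Our exact algorithm calls a general submodular
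minimization routine, and we have not tested it experimentally. A direct
algorithm with a low-degree polynomial running time would be needed for long
sequences. Our classification concerns shapes that allow a self-loop in every
state. It does not cover periodic submodels without self-loops, nor the
particular jumping HMMs used for recombination detection. Finally, the most
probable ball problem is polynomial for two states, while the HMM in
Theorem~\ref{thm:small} has 49. We do not know the smallest number of states
for which radius one is hard.

\end{document}
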